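\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\noindent{\bf Proof\ }}{\hfill$\Box$\par\medskip}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\epsilon}
\newcommand{\U}{\mathcal{U}}

\begin{document}
\title{The Poincar\'e constant of random marginals of log-concave
distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an isotropic random vector $Y$, the excess $R_Y-1$ of the Poincar\'e
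constant measures how far $Y$ is from normal. When finite, it tends to zero
along normalised sums of IID variables. We replace independence by
log-concavity. If $X$ is isotropic and log-concave in $\re^n$, and $Y$ is its
projection onto a uniformly random subspace of dimension $k$, we prove that
the mean of $R_Y-1$ is at most $C(k/n)^2$, for all $1\le k\le n$. The constant
depends only on $R_X$, and so is absolute by the recently proved
Kannan--Lov\'asz--Simonovits conjecture. Independent exponential coordinates
attain this order for every $k$ and $n$.
\end{abstract}

\section{Introduction and results}

The Poincar\'e constant compares the variance of a function with the mean
square of its gradient. All random vectors below have densities. We call one
isotropic if it has mean zero and identity covariance, and log-concave if the
logarithm of its density is concave.

\begin{definition}
For a random vector $Y$ in $\re^k$, let $R_Y$ be the least constant such that
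$\var f(Y)\le R_Y\,\ep|\nabla f(Y)|^2$ for all Lipschitz $f$. For a linear
functional $\ell$, put
$\|\ell\|_*=\sup\{\ell(f):\ep|\nabla f(Y)|^2\le1\}$. If $Y$ is isotropic,
define
$$\ell_v(f)=\ep\big[(v\cdot Y)f(Y)-v\cdot\nabla f(Y)\big],\qquad
\delta(Y)=\sup_{|v|=1}\|\ell_v\|_*.$$
\end{definition}

Thus $\delta$ measures the failure of Stein's identity. By truncation,
polynomials are also admissible test functions when $R_Y$ is finite. The first
two facts below are classical (see Borovkov and Utev (1984)), and the third is
due to Courtade, Fathi and Pananjady (2019).

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item If $\Theta$ has orthonormal rows, then $R_{\Theta X}\le R_X$.
\item If $X,X'$ are independent, then $R_{aX+bX'}\le a^2R_X+b^2R_{X'}$.
\item If $Y$ is isotropic, then $R_Y\ge1+\delta(Y)^2$.
\end{enumerate}
\end{lemma}

For part 3, the Riesz theorem gives $\ep(v\cdot Y)f=\ep\,w\cdot\nabla f$ with
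$\ep|w|^2\le R_Y$. Linear $f$ show that $\ep w=v$, so
$\|\ell_v\|_*^2\le\ep|w-v|^2\le R_Y-1$.

Utev (1992) proved that the Poincar\'e constant of the normalised sum of $N$
IID variables tends to 1 if it is finite. Johnson (2004) viewed $R_Y-1$ as a
distance from the normal and sought its exact rate of decay. Courtade (2020)
observed that Johnson's argument gives $O(1/\log N)$, rather than the stated
$O(1/N)$, and extended it to vectors. These arguments rest on independence.

Convexity provides a Central Limit Theorem with no independence at all. Klartag
(2007) showed that most $k$-dimensional marginals of an isotropic log-concave
vector in $\re^n$ are nearly normal when $k\le n^c$, for a small constant $c$,
and Eldan and Klartag (2008) proved a local version. For $k=1$, optimal rates
were found by Hu (2026) and Klartag (2026); see also Bobkov, Chistyakov and
G\"otze (2023). Meckes (2012) and Reeves (2017) treat more general vectors.
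These results concern distances between distributions, and do not give the
order of $R_Y-1$.

Our main result finds this order for all $k$. Let $\Theta$ be uniformly
distributed over the $k\times n$ matrices with orthonormal rows. The constant
$R_{\Theta X}$ is computed with $\Theta$ fixed, so the test function may depend
on $\Theta$.

\begin{theorem}\label{thm:main}
Let $X$ be isotropic and log-concave in $\re^n$, with $R_X\le R$. There is a
constant $C$, depending only on $R$, such that for all $1\le k\le n$,
$$\ep_\Theta R_{\Theta X}\le1+C\left(\frac kn\right)^2.$$
\end{theorem}
\begin{proof} See Section \ref{sec:conv}. \end{proof}

The Kannan--Lov\'asz--Simonovits conjecture states that $R_X$ is bounded by an
absolute constant over all isotropic log-concave $X$. It has been proved by
Bizeul, Klartag and Lehec (2026, Theorem 1.1), building on work of Song and
Zhang, and by Balasubramanian and Kasiviswanathan (2026). Hence $C$ may be
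taken to be absolute; this is the only use we make of their theorem. For
typical marginals of dimension $o(n)$, that bound therefore holds with the
normal constant $1+o(1)$. Neither the rate nor the range can be improved.

\begin{theorem}\label{thm:lower}
Let $1\le k\le n$.
\begin{enumerate}
\item If $X$ has IID centred exponential coordinates of variance 1, then
$\ep_\Theta R_{\Theta X}\ge1+(k/n)^2$.
\item If $X$ is uniform on $[-\sqrt3,\sqrt3]^n$, then
$R_{\Theta X}\ge1+\frac2{25}(k/n)^4$ for every $\Theta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $Y=\Theta X$ and $\Pi=\Theta^T\Theta$. In the first case let
$A_a=\ep\,Y_aYY^T$ and $f(y)=y^TA_ay/2$. Then $\ell_{e_a}(f)=|A_a|^2/2$ and
$\ep|\nabla f|^2=|A_a|^2$, in the Hilbert--Schmidt norm. Averaging over $a$,
$$\delta(Y)^2\ge\frac1{4k}\sum_a|A_a|^2=\frac1k\sum_{i,j}\Pi_{ij}^3.$$
The off-diagonal terms have mean zero by symmetry, and
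$\ep_\Theta\Pi_{ii}^3\ge(k/n)^3$. Now use Lemma \ref{lem:basic}.3.

In the second case some $\Pi_{ii}\ge k/n$, so the row space contains a unit
vector $\theta$ with $\theta_i^2\ge k/n$. The fourth cumulant of
$S=\theta\cdot X$ satisfies $\kappa\le-\frac65(k/n)^2$. Testing on $S^3-3S$
gives $\delta(Y)^2\ge\kappa^2/(9(2+\kappa))\ge\kappa^2/18$.
\end{proof}

\begin{example}
In contrast to the IID case, finiteness of $R_X$ is not enough. For $n\ge3$ let
$X$ be spherically symmetric, with $|X|$ a unit exponential shifted so that
$\ep|X|^2=n$. The Poincar\'e inequalities for the radius and the sphere give
$R_X\le\max(4,n/(n-1))=4$. Every one-dimensional marginal $S$ has
$\ep e^{sS}=\infty$ for $s>1$, whereas $\ep e^{sS}$ is finite for
$0<s<2/\sqrt{R_S}$ (Bobkov and Ledoux (1997)). So every marginal has
Poincar\'e constant 4.
\end{example}

We prove that $R_Y-1\le C\delta(Y)^2$ for most $\Theta$, and that $\delta(Y)$
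is of order $k/n$. Section \ref{sec:cum} controls $\ell_v$ on smooth test
functions. Section \ref{sec:fisher} uses Fisher information to reach rough test
functions, but only on average over $v$, and with a small loss in the exponent.
Section \ref{sec:cov} gives a strict gap for functions orthogonal to the linear
ones. In Section \ref{sec:conv} we subtract the third cumulant from $\ell_v$
and halve the dimension repeatedly. This removes the loss and controls all $v$
at once.

Throughout, $Y=\Theta X$ and $\eps=k/n$. We write $\ep$ and $\|\cdot\|_p$ for
means and norms with $\Theta$ fixed, and $[\,\cdot\,]_p$ for the $L^p$ norm
over a random matrix. For a tensor, $|T|$ is the Hilbert--Schmidt norm, $T(u)$
is the contraction of the first index with $u$, and
$\|T\|_\op=\sup_{|u|=1}|T(u)|$. Constants depend only on $R$ and on any
subscripts. For $0<\sigma\le1/2$ and an independent standard normal vector $Z$,
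put
$$\alpha=\sqrt{1-\sigma^2},\qquad W=\alpha Y+\sigma Z,\qquad
g_\sigma(y)=\ep g(\alpha y+\sigma Z).$$

Since $R_Y\le R$, we may assume that $n$ exceeds any given constant and that
$k\le n/4$. Replacing $X$ by $\alpha X+\sigma Z$ preserves the hypotheses, and
$R_Y$ is lower semicontinuous as $\sigma\to0$. By Fatou's lemma we may
therefore assume that $X$ has such a smoothed density. No constant will depend
on this initial smoothing.

\section{Cumulants of random marginals}\label{sec:cum}

Let $\Lambda(z)=\log\ep e^{z\cdot X}$ and $\kappa_r=\nabla^r\Lambda(0)$. We
write $\tr^pT$ for a contraction of $p$ pairs of indices of $T$. The first
lemma uses the tilted averages that appear in Bizeul, Klartag and Lehec (2026),
and the higher-order Stein kernels of Fathi (2021).

\begin{lemma}\label{lem:appell}
\begin{enumerate}
\item For any random vector $X$ with $R_X\le R$, any $f\in L^2$ and $j\ge1$,
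the $j$th derivative of $z\mapsto\ep f(X)e^{z\cdot X-\Lambda(z)}$ at zero has
norm at most $j!R^{j/2}(\var f(X))^{1/2}$.
\item If $X$ is also isotropic, then for $r\ge3$ and $p\ge1$,
$$\|\kappa_r\|_\op\le C_r,\qquad|\kappa_r|^2\le C_rn,\qquad
|\tr^p\kappa_r|^2\le C_rn^p.$$
\item In that case there is a tensor $\tau(X)$ of order 7 with
$\ep|\tau|^2\le R^6n$ such that, for smooth $F$ with bounded derivatives,
$$\ep\big[(u\cdot X)F-u\cdot\nabla F\big]=
\sum_{j=2}^5\frac1{j!}\langle\kappa_{j+1}(u),\ep\nabla^jF\rangle
+\ep\langle\tau(u),\nabla^6F\rangle.$$
\end{enumerate}
\end{lemma}
\begin{proof}
For a symmetric tensor $T$ of order $j$, consider the Appell polynomial
$A_T(x)=\langle T,\nabla_z^je^{z\cdot x-\Lambda(z)}\rangle|_{z=0}$. It
satisfies $\ep\nabla^iA_T=0$ for $i<j$, and $\nabla^jA_T=j!T$. Applying the
Poincar\'e inequality $j$ times gives $\|A_T\|_2\le j!R^{j/2}|T|$, which proves
part 1.

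Taking $f$ linear gives the first two bounds of part 2. Next, differentiate
$$\Delta\Lambda(z)=\ep|X|^2e^{z\cdot X-\Lambda(z)}-|\nabla\Lambda(z)|^2$$
$r-2$ times at zero. The first term contributes at most $C_r\sqrt n$, since
$\var|X|^2\le4Rn$. The second gives finitely many rearrangements of tensors
$\sum_i\kappa_a(e_i)\otimes\kappa_b(e_i)$, each of norm at most
$\|\kappa_a\|_\op|\kappa_b|\le C_r\sqrt n$. So $|\tr\kappa_r|\le C_r\sqrt n$,
and each further contraction costs at most $\sqrt n$.

For part 3, let $F_0=F-\sum_{j\le5}A_{\ep\nabla^jF}/j!$. Its derivatives of
order at most 5 have mean zero, so $|\ep X_iF_0|\le R^3\|\nabla^6F\|_2$. The
Riesz theorem provides $\tau(e_i)$. Finally,
$\ep(u\cdot X)A_T=\langle\kappa_{j+1}(u),T\rangle$.
\end{proof}

Let $M$ be either $\Theta$ or a $k\times n$ matrix of IID $N(0,1/n)$ entries.
In both cases a 1-Lipschitz function of $M$ deviates from its mean by $x$ with
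probability at most $Ce^{-cnx^2}$ (see Davidson and Szarek (2001)). The largest
deviation among $N$ such functions thus has $L^p$ norm at most
$C_p\sqrt{\log(2N)/n}$.

\begin{lemma}\label{lem:conc}
Let $1\le k<n$ and $p\ge1$.
\begin{enumerate}
\item If $Q$ is an $n\times n$ matrix with $\|Q\|_\op\le1$, then
$\big[\|\Theta Q\Theta^T-n^{-1}(\tr Q)\id\|_\op\big]_p\le C_p\sqrt{k/n}$.
\item Let $\mathcal H$ be a Hilbert space, and $u\mapsto w_u$ a linear
contraction from $\re^m$ to $\re^n\otimes\mathcal H$. Then
$\big[\sup_{|u|\le1}|Mw_u|\big]_p\le\sqrt{k/n}+C_p\sqrt{m/n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For unit $v,v'$, the function $v\cdot\Theta Q\Theta^Tv'$ is 2-Lipschitz with
mean $n^{-1}(\tr Q)v\cdot v'$. Part 1 follows by taking $v,v'$ in a $1/4$-net
of size $9^k$.

For unit $u$, the function $|Mw_u|$ is 1-Lipschitz with mean square
$\eps|w_u|^2$. Let $x$ be the maximum of $\big||Mw_u|-\sqrt\eps|w_u|\big|$ over
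a $1/4$-net of size $9^m$, so that $[x]_p\le C_p\sqrt{m/n}$. The quadratic form
$|Mw_u|^2-\eps|w_u|^2$ has modulus at most $2\sqrt\eps x+x^2$ on the net, and
so at most twice that on the sphere. Hence $|Mw_u|\le\sqrt\eps+2x$.
\end{proof}

The cumulants of $Y$ are $\kappa_r^Y=\Theta^{\otimes r}\kappa_r$. Put also
$\tau^Y=\Theta^{\otimes7}\tau$. Lemma \ref{lem:appell}.3, applied to
$F=f\circ\Theta$, becomes
\begin{equation}\label{eq:expand}
\ell_v(f)=\sum_{j=2}^5\frac1{j!}\langle\kappa^Y_{j+1}(v),\ep\nabla^jf\rangle
+\ep\langle\tau^Y(v),\nabla^6f\rangle.
\end{equation}

\begin{lemma}\label{lem:cum}
With this notation,
$$\big[\|\kappa_3^Y\|_\op\big]_4\le C\eps,\qquad
\big[|\kappa_4^Y|\big]_4\le C\big(\sqrt k\,\eps^{3/2}+\eps\big),$$
$$\big[|\kappa_5^Y|+|\kappa_6^Y|+\|\tau^Y\|_2\big]_4\le C\sqrt k\,\eps^{3/2}.$$
\end{lemma}
\begin{proof}
A Gaussian matrix can be written $M=(MM^T)^{1/2}\Theta$ with independent
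factors. Since $k\le n/4$, its least singular value exceeds $1/4$ with
probability at least $1/2$. So it suffices to prove the bounds with $M$ in
place of $\Theta$.

For a tensor $T$ of order $r$, expand the mean of $|M^{\otimes r}T|^2$ by
Wick's formula. A pairing that joins $p$ pairs within one copy of $T$ also
joins $p$ pairs within the other, and leaves at most $r-p$ free row indices.
Taking the largest contraction if $T$ is not symmetric, we get
$$\big[|M^{\otimes r}T|\big]_2^2\le
C_r\sum_{0\le p\le r/2}\eps^{r-p}n^{-p}|\tr^pT|^2.$$
For $\kappa_r$ this is at most $C_r(k\eps^{r-1}+\eps^{\lceil r/2\rceil})$. For
$\tau$ we use $|\tr^p\tau|^2\le n^p|\tau|^2$ and $p\le3$, and obtain
$Cn\eps^4=Ck\eps^3$. Moments of Gaussian polynomials with values in a Hilbert
space are equivalent, so the last two bounds follow.

For the first, write $M=(M_1+M_2+M_3)/\sqrt3$ with independent copies $M_i$.
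Then $M^{\otimes3}\kappa_3$ is the sum of
$3^{3/2}\ep[(M_1\otimes M_2\otimes M_3)\kappa_3\mid M]$ and three
rearrangements of $n^{-1}\id\otimes M\tr\kappa_3$. The norm of each
rearrangement is at most $Cn^{-1}\sqrt k\sqrt\eps\sqrt n=C\eps$ in $L^4$. Given
$M_1$, the map $v\mapsto\kappa_3(M_1^Tv)$ on $\re^k$ has norm at most
$C\|M_1\|_\op$, which is bounded in $L^4$. Apply Lemma \ref{lem:conc}.2 with
$m=k$, first to $M_2$ and then to $M_3$. Each application gains a factor
$C\sqrt\eps$.
\end{proof}

\section{Fisher information of random marginals}\label{sec:fisher}

For a random vector $Y$ with density $p$, let $\rho_Y=\nabla\log p$ and
$J(Y)=\ep|\rho_Y(Y)+Y|^2$. Let $D(Y)$ be its entropy relative to the standard
normal. Integration by parts gives
\begin{equation}\label{eq:score}
\ell_v(f)=\ep\big[f(Y)\,v\cdot(\rho_Y(Y)+Y)\big].
\end{equation}
The Gaussian logarithmic Sobolev inequality states that $D\le J/2$. We first
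obtain a partial converse in one dimension.

\begin{lemma}\label{lem:oned}
Let $p$ be a smooth positive log-concave density on $\re$, let $j\ge2$, and put
$K=1+\|p\|_\infty+\|p^{(4j)}\|_\infty+\int x^{2j}p$. Then
$$J(p)\le C_jK^{1/j}\min(D(p),2)^{1-1/j}.$$
\end{lemma}
\begin{proof}
For each $x$, on one of the two half-lines ending at $x$, the supremum of $p$
is $p(x)$. The Landau--Kolmogorov inequality on that half-line gives
$|p^{(i)}(x)|\le C_jp(x)(K/p(x))^{i/4j}$ for $i\le4j$. By the chain rule,
$|(\sqrt p)^{(j)}|\le C_j(Kp)^{1/4}$. Also
$(\int\sqrt p)^2\le\pi\int(1+x^2)p\le CK$.

Let $h=\sqrt p-\sqrt\varphi$, where $\varphi$ is the standard normal density.
In Lebesgue $L^2$ norms, we now have $\|h^{(j)}\|^2+\|x^jh\|^2\le C_jK$. The
Hellinger bound gives $\|h\|^2\le\min(D(p),2)$. Finally,
$J(p)=\|2h'+xh\|^2$, and by interpolation
$$\|h'\|\le\|h\|^{1-1/j}\|h^{(j)}\|^{1/j},\qquad
\|xh\|\le\|h\|^{1-1/j}\|x^jh\|^{1/j}.$$
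\end{proof}

We apply this to the density $p$ of $Y_k$ given $\Theta$ and
$Y'=(Y_1,\ldots,Y_{k-1})$. It is log-concave by Pr\'ekopa's theorem. In the
rest of this section, $\bar\ep$ averages over both $\Theta$ and $X$.

\begin{lemma}\label{lem:smooth}
For each $m\ge0$, if $n\ge8(2m+3)$, then
$\bar\ep\|p^{(m)}\|_\infty\le C_m$.
\end{lemma}
\begin{proof}
Let $X,X'$ be conditionally IID given $Y'$ and the first $k-1$ rows of
$\Theta$. The density of $X$ is at most $e^{(16R+1)n}$, by Ball and Nguyen
(2012, Theorem 6) and Fradelizi (1997). Let $p_0$ be the density of $Y'$ (with
$p_0=1$ if $k=1$). The conditional density of $X$, on a fibre of dimension at
least $n/2$, is at most $C^n/p_0(Y')$. So for $r\le1$ the conditional
probability that $|X-X'|\le r\sqrt n$ is at most
$$\min\big(1,C^nr^{n/2}/p_0(Y')\big)\le C^nr^{n/4}p_0(Y')^{-1/2}.$$
If $y_0$ is a mode, then $\sqrt{p_0(y)p_0(y_0)}\le p_0((y+y_0)/2)$. Since the
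normal maximises entropy, $p_0(y_0)\ge(2\pi e)^{-k/2}$. Hence
$\ep p_0(Y')^{-1/2}=\int\sqrt{p_0}\le C^k$. It follows that
$\pr(|X-X'|\le r\sqrt n)\le(Cr)^{n/4}$, and therefore
$$\bar\ep\big(\sqrt n/|X-X'|\big)^s\le C_s\qquad(s\le n/8).$$

Let $\chi$ be the characteristic function of $p$, and $\theta$ the last row of
$\Theta$. Then $|\chi(t)|^2$ is the conditional mean of
$\cos(t\theta\cdot(X-X'))$. Write $\theta=G/|G|$, where $G$ is standard normal
in the orthogonal complement of the other rows. Using $G$ in place of $\theta$
multiplies $\int t^{2m}|\chi|^2$ by the independent factor $|G|^{-2m-1}$, whose
mean is at least $n^{-m-1/2}$. Thus
$$\bar\ep\int t^{2m}|\chi(t)|^2dt\le
n^{m+1/2}\,\bar\ep\int t^{2m}e^{-t^2|X-X'|^2/2}dt\le C_m.$$
The same holds with $m+1$ in place of $m$. Now use
$\|p^{(m)}\|_\infty\le\int|t|^m|\chi|$ and Cauchy--Schwarz.
\end{proof}

\begin{proposition}\label{prop:fisher}
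For each $\eta>0$, if $n\ge n_0(\eta)$ and $k\le n/4$, then
$\ep_\Theta J(Y)\le C_\eta k\eps^{2-\eta}$.
\end{proposition}
\begin{proof}
Write $J_k=\ep_\Theta J(Y)/k$ and $D_k=\ep_\Theta D(Y)$. The rows of $\Theta$
are exchangeable, so $J_k=\bar\ep J(p)$. By the chain rule,
$D_k-D_{k-1}=\bar\ep D(p)$. These increments increase with $k$, because
conditioning increases relative entropy, so each is at most $D_{2k}/k$. Fix
$j$. Lemma \ref{lem:smooth} and the moment bounds implied by $R_{Y_k}\le R$
give $\bar\ep K\le C_j$. Lemma \ref{lem:oned} and H\"older's inequality then
give
\begin{equation}\label{eq:reverse}
J_k\le C_j,\qquad J_k\le C_j(D_{2k}/k)^{1-1/j}.
\end{equation}

Next we bound the entropy by smoothing. Gaussian integration by parts gives
$$\ep[W_ag(W)-\partial_ag(W)]=\alpha\,\ell_{e_a}(g_\sigma),$$
and Bessel's inequality for Hermite polynomials gives
$\|\nabla^ig_\sigma(Y)\|_2\le\sqrt{i!}\,\sigma^{-i}\|g(W)\|_2$. Take the
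supremum over $\|g(W)\|_2\le1$ and sum the squares over $a$. By
(\ref{eq:expand}), (\ref{eq:score}) and Lemma \ref{lem:cum},
$\ep_\Theta J(W)\le C\sigma^{-12}k\eps^2$. De Bruijn's identity and the
monotonicity of $J$ under smoothing give
$$D(Y)\le D(W)+\sigma^2J(Y)\le J(W)+\sigma^2J(Y).$$
Using this in dimension $2k$, we find for $k\le n/8$ that
$$J_k\le C_j\big(\sigma^{-12}\eps^2+\sigma^2J_{2k}\big)^{1-1/j}.$$

Suppose that $J_k\le C\eps^a$ for all $k\le n/4$, where $0\le a<2$. By
(\ref{eq:reverse}) this holds for $a=0$. Choosing
$\sigma=\frac12\eps^{(2-a)/14}$ gives the same statement, with a new constant
and the exponent $(1-1/j)(6a+2)/7$; the range $n/8<k\le n/4$ is covered by
$J_k\le C_j$. These exponents increase to $2(j-1)/(j+6)$. For large $j$,
finitely many steps reach $2-\eta$.
\end{proof}

\section{A covariance identity and a strict gap}\label{sec:cov}

Fix $\sigma$. The vector $\alpha X+\sigma Z$ has Poincar\'e constant at most
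$R$, and a density $e^{-V}$ with $0\le\nabla^2V\le b\,\id$, where
$b=\sigma^{-2}$. Let $\xi_t$ be the stationary diffusion
$d\xi_t=-\nabla V(\xi_t)dt+\sqrt2\,dB_t$, with semigroup $P_t$. Then
$W_t=\Theta\xi_t$ has the law of $W$. Define matrices $Q_t$ by $Q_0=\id$ and
$\dot Q_t=-Q_t\nabla^2V(\xi_t)$. Thus $Q_t^T$ is the Jacobian of the map
$\xi_0\mapsto\xi_t$, and convexity gives $\|Q_t\|_\op\le1$.

We use the following standard facts (see Bakry, Gentil and Ledoux (2014)):
$$\nabla P_tF(\xi_0)=\ep[Q_t\nabla F(\xi_t)\mid\xi_0],\qquad
\|\nabla P_tF\|_2\le e^{-t/R}\|\nabla F\|_2,$$
the local Poincar\'e bound $\cov(\xi_t\mid\xi_0)\le2t\,\id$, and the
representation of Helffer and Sj\"ostrand (1994),
\begin{equation}\label{eq:hs}
\cov(G(\xi_0),F(\xi_s))=
\int_s^\infty\ep\big[\nabla G(\xi_0)\cdot Q_t\nabla F(\xi_t)\big]dt.
\end{equation}
Put $q(t)=n^{-1}\ep\tr Q_t=n^{-1}\sum_i\|\nabla P_{t/2}x_i\|_2^2$. Then
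$0\le q(t)\le e^{-t/R}$, and $\int_0^\infty q=1$ by isotropy.

The matrix $Q_t$ does not depend on $\Theta$, and its random compression is
nearly scalar. With $t_0=R\log(1/\eps)$, define
$$\Delta_t=\|\Theta Q_t\Theta^T-q(t)\id\|_\op\le2,\qquad
\omega=\int_0^{t_0}\|\Delta_t\|_4\,dt+Re^{-t_0/R}.$$

\begin{lemma}\label{lem:omega}
For $p\ge4$, we have $[\omega]_p\le C_p\sigma^{-1}\eps^{1/5}$.
\end{lemma}
\begin{proof}
For a fixed Brownian path, the map $\Phi:\xi_0\mapsto\xi_t$ is smooth and
1-Lipschitz, with divergence $\tr Q_t$. Integrate by parts twice, and then
average over the path:
$$\ep\big(\nabla V(\xi_0)\cdot\xi_t-\tr Q_t\big)^2=
\ep\big[\xi_t\cdot\nabla^2V(\xi_0)\xi_t+\tr Q_t^2\big]\le2bn.$$
Note that $\ep|\nabla V|^2=\ep\Delta V\le bn$. So the conditional variance of
$\nabla V(\xi_0)\cdot\xi_t$ given $\xi_0$ has mean at most $2tbn$. Its
conditional mean is $\nabla V\cdot m$, where $m=\ep[\xi_t\mid\xi_0]$ is
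1-Lipschitz and $\ep|m|^2\le n$. The gradient of $\nabla V\cdot m$ has norm at
most $b|m|+|\nabla V|$, so its variance is at most $4Rb^2n$. Hence
$\var(\tr Q_t)\le Cb^2(1+t)n$.

Since $|n^{-1}\tr Q_t|\le1$ and $1/n\le\eps$, it follows that
$$\|n^{-1}\tr Q_t-q(t)\|_4\le C\sigma^{-1}(1+t)^{1/4}\eps^{1/4}.$$
Combine this with Lemma \ref{lem:conc}.1 and Minkowski's inequality, and
integrate up to $t_0$.
\end{proof}

Apply (\ref{eq:hs}) to $g\circ\Theta$ and $h\circ\Theta$. For any $s\ge0$ and
$t_1\le t_0$, we obtain
\begin{multline}\label{eq:ci}
\Big|\cov(g(W_0),h(W_s))-\int_s^\infty
q(t)\,\ep[\nabla g(W_0)\cdot\nabla h(W_t)]dt\Big|\\
\le\int_0^{t_1}\ep\big[\Delta_t|\nabla g(W_0)||\nabla h(W_t)|\big]dt
+2Re^{-t_1/R}\|\nabla g\|_2\|\nabla h\|_2.
\end{multline}
With $t_1=t_0$, the right side is at most
$2\omega\|\nabla g\|_2\|\nabla h\|_4$. The same bound holds for vector-valued
$g$ and $h$, summing the covariances of their components.

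Write $H(y)=yy^T-\id$. The Poincar\'e inequality for quadratic forms shows that
\begin{equation}\label{eq:bessel}
|\ep f(Y)H(Y)|\le2\sqrt R\,(\var f(Y))^{1/2},
\end{equation}
and likewise for $W$. In the next lemma we smooth by conditional expectation,
as in Klartag and Putterman (2023).

\begin{lemma}\label{lem:herm}
Let $f$ be Lipschitz with $\|\nabla f(Y)\|_2\le1$, and suppose that $f(y)$
depends only on $\Pi y$, for an orthogonal projection $\Pi$. Let
$g(w)=\ep[f(Y)\mid\Pi W=\Pi w]$. Then
\begin{enumerate}
\item $\|f(Y)-g(W)\|_2\le\sigma/\alpha$, and
$\|\nabla^jg(W)\|_2\le j!\,\sigma^{1-j}/\alpha$ for $j\ge1$;
\item $|\ep f(Y)H(Y)-\ep\nabla^2g_\sigma(Y)|\le C(\sigma+\omega/\sigma)$;
\item $|\ep\nabla^3g_\sigma(Y)|\le C(1+\omega/\sigma^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The conditional density of $\Pi Y$ is a log-concave function multiplied by
$\exp(\alpha w\cdot y/\sigma^2-\alpha^2|y|^2/2\sigma^2)$. By the inequality of
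Brascamp and Lieb (1976), its Poincar\'e constant is at most
$\sigma^2/\alpha^2$. Varying $w$ tilts this law, so part 1 follows from Lemma
\ref{lem:appell}.1. The same argument shows that each derivative of $g$ is
bounded.

Next we claim that for smooth $G$ with bounded derivatives,
\begin{equation}\label{eq:herm}
|\ep G(W)H(W)-\ep\nabla^2G(W)|\le C\omega(\|\nabla G\|_2+\|\nabla^2G\|_2).
\end{equation}
Take a symmetric matrix $A$ with $|A|=1$. The Poincar\'e inequality gives
$\|AW\|_4\le C$. Use (\ref{eq:ci}) first for $G$ and $w^TAw/2$, and then for
$\nabla G$ and $Aw$. With $c(t)=\int_t^\infty q$, this gives
\begin{align*}
\tfrac12\langle A,\ep GH\rangle&=\int_0^\infty
q(t)\,\ep[\nabla G(W_0)\cdot AW_t]dt+O(\omega\|\nabla G\|_2),\\
\ep[\nabla G(W_0)\cdot AW_t]&=c(t)\langle A,\ep\nabla^2G\rangle
+O(\omega\|\nabla^2G\|_2).
\end{align*}
Since $\int_0^\infty qc=1/2$, the claim follows.

Now $\ep\nabla^jg_\sigma(Y)=\alpha^j\ep\nabla^jg(W)$ and
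$\ep f(Y)H(W)=\alpha^2\ep f(Y)H(Y)$. By part 1 and (\ref{eq:bessel}), the
matrices $\ep f(Y)H(W)$ and $\ep g(W)H(W)$ differ by at most $C\sigma$. Part 2
follows from (\ref{eq:herm}) with $G=g$. For part 3, apply (\ref{eq:herm}) and
(\ref{eq:bessel}) to each $\partial_ig$, and sum the squares.
\end{proof}

To use (\ref{eq:ci}) with $g=h$, we must prevent $|\nabla g|^2$ from
concentrating on the rare event where $\Delta_t$ is large. For this we adapt
the martingale proof of Bobkov's inequality, due to Capitaine, Hsu and Ledoux
(1997) and Barthe and Maurey (2000).

\begin{lemma}\label{lem:small}
For every $L>0$ there are $p,\omega_1>0$, depending only on $L$, with the
following property. If $\omega\le\omega_1$, and $h\ge0$ is Lipschitz with
$\pr(h(W)>0)\le p$, then $\|h(W)\|_2\le(2/L)\|\nabla h(W)\|_2$.
\end{lemma}
\begin{proof}
Let $\U$ be the Gaussian isoperimetric function, which satisfies $\U\U''=-1$.
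Let $f$ be smooth and 1-Lipschitz on $\re^k$, with values in a compact subset
of $(0,1)$, and put $F=f\circ\Theta$. Given $\xi_t$, the past and future are
independent copies of the diffusion, and reversing time transposes $Q$. Hence
\begin{align*}
|\nabla P_tF(\xi_t)|^2&=
\ep[\nabla F(\xi_0)\cdot Q_{2t}\nabla F(\xi_{2t})\mid\xi_t]\\
&\le q(2t)|P_t\nabla F(\xi_t)|^2+\ep[\Delta_{2t}\mid\xi_t].
\end{align*}
So $e_t=\ep\big(|\nabla P_tF|^2-q(2t)|P_t\nabla F|^2\big)_+$ is at most
$\min(\ep\Delta_{2t},e^{-2t/R})$, and $2\int_0^\infty e_t\,dt\le\omega$.

Fix a horizon $T$. Consider the martingales $F_s=P_{T-s}F(\xi_s)$ and
$N_s=P_{T-s}\nabla F(\xi_s)$, and put $a_s=\int_0^s2q(2T-2r)dr\le1$. Let
$\Psi_s$ be the Euclidean norm of $(\U(F_s),\sqrt{a_s}N_s,\sqrt\omega)$. By
It\^o's formula and convexity of the norm, the drift of $\Psi_s$ is at least
$$\frac{a_s'|N_s|^2-2|\nabla P_{T-s}F(\xi_s)|^2}{2\Psi_s}.$$
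Since $\Psi_s\ge\sqrt\omega$, we get $\ep\Psi_0\le\ep\Psi_T+\sqrt\omega/2$.
Letting $T\to\infty$,
\begin{equation}\label{eq:bobkov}
\U(\ep f(W))\le\ep\,\U(f(W))+\ep|\nabla f(W)|+2\sqrt\omega.
\end{equation}

The law $\nu$ of $W$ is smooth and log-concave. Let $\tilde P$ be its own
diffusion semigroup at time $1/2$. For Lipschitz $f$ with values in $[0,1]$,
the local inequalities of Bakry and Ledoux (1996) give
$$\U(\tilde Pf)\le\tilde P\U(f)+\tilde P|\nabla f|,\qquad
|\nabla\tilde Pf|\le\min(1,\tilde P|\nabla f|).$$
Apply (\ref{eq:bobkov}) to $\tilde Pf$, and let $f$ approximate an indicator.
This shows that the isoperimetric profile $\mathcal I$ of $\nu$ satisfies
$2\mathcal I\ge\U-2\sqrt\omega$.

Choose $p<1/2$ with $\U(p)\ge3Lp$, and put $\omega_1=(Lp/2)^2$. Then
$\mathcal I(p)\ge Lp$. The profile of a smooth log-concave measure is concave
(see Milman (2009, Theorem 1.8)), so $\mathcal I(v)\ge Lv$ for all $v\le p$.
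The co-area inequality gives
$L\ep h^2\le\ep|\nabla h^2|\le2\|h\|_2\|\nabla h\|_2$.
\end{proof}

\begin{proposition}\label{prop:gap}
Outside a set of $\Theta$ of probability at most $C\eps^2$, every Lipschitz $f$
with $\ep f(Y)Y=0$ satisfies
$$\var f(Y)\le\Big(1-\frac1{8R}\Big)\ep|\nabla f(Y)|^2.$$
\end{proposition}
\begin{proof}
Fix $\sigma$, depending only on $R$, so that
$(\sigma^2+1-1/(3R))/\alpha^2\le1-1/(4R)$. Normalise $\|\nabla f\|_2=1$, and
take $g$ from Lemma \ref{lem:herm} with $\Pi=\id$. Then
$\var f(Y)\le\var g(W)+\sigma^2/\alpha^2$ and $\ep g(W)W=0$. Using
(\ref{eq:ci}) with a linear function gives $|\ep\nabla g|\le4\omega$.

The spectral gap of $P_t$ gives
$$\ep[\nabla g(W_0)\cdot\nabla g(W_t)]\le|\ep\nabla g|^2+e^{-t/R}/\alpha^2.$$
Since $0\le q\le1$ and $\int q=1$, we also have
$$\int_0^\infty q(t)e^{-t/R}dt\le\int_0^1e^{-t/R}dt\le1-\frac1{3R}.$$
Thus $\var f(Y)\le1-1/(4R)+16\omega^2+E$, where $E$ is the right side of
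(\ref{eq:ci}) for the pair $g,g$.

Given $L$, take $p$ and $\omega_1$ from Lemma \ref{lem:small}, and put
$m=2/\sqrt p$ and $h=(|\nabla g|-m)_+$. Since $\|\nabla g\|_2\le2$, we have
$\pr(h>0)\le p$. If $\omega\le\omega_1$, it follows that
$\|h\|_2\le(2/L)\|\nabla^2g\|_2\le8/(L\sigma)$. Also
$$|\nabla g(W_0)||\nabla g(W_t)|\le
m^2+h(W_0)|\nabla g(W_t)|+|\nabla g(W_0)|h(W_t),$$
so for $t_1\le t_0$,
$$E\le m^2\omega+\frac{64t_1}{L\sigma}+8Re^{-t_1/R}.$$
Choose first $t_1$ and then $L$ large, in terms of $R$. There is then a
constant $\omega_0>0$ such that $\omega\le\omega_0$ implies $t_1\le t_0$,
$\omega\le\omega_1$ and $16\omega^2+E\le1/(8R)$. By Lemma \ref{lem:omega} with
exponent 10, the probability that $\omega>\omega_0$ is at most $C\eps^2$.
\end{proof}

\section{Convergence of the Poincar\'e constant}\label{sec:conv}

We subtract the leading term from Stein's identity, and measure the remainder
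in two ways:
$$\tilde\ell_v(f)=\ell_v(f)-\tfrac12\langle\kappa_3^Y(v),\ep f(Y)H(Y)\rangle,$$
$$a_k=\sup_{|v|=1}\|\tilde\ell_v\|_*,\qquad
b_k^2=\frac1k\sum_{i=1}^k\|\tilde\ell_{e_i}\|_*^2.$$
By (\ref{eq:bessel}) and Lemmas \ref{lem:basic}.3 and \ref{lem:appell}.2,
\begin{equation}\label{eq:delta}
\delta(Y)\le a_k+R\|\kappa_3^Y\|_\op,\qquad a_k\le C.
\end{equation}
Put $\zeta_k=(k/n)^{1/30}+k^{-1/2}$. The point of the subtraction is that the
averaged remainder gains this factor over $\eps$.

\begin{lemma}\label{lem:avg}
For $k\le n/4$, we have $[b_k]_2\le C\eps\zeta_k$.
\end{lemma}
\begin{proof}
Given $f$ with $\|\nabla f\|_2\le1$, take $g$ from Lemma \ref{lem:herm} with
$\Pi=\id$. Jensen's inequality gives $\|f-g_\sigma\|_2\le2\sigma$ and
$\|\nabla^jg_\sigma\|_2\le C_j\sigma^{1-j}$ under the law of $Y$. Bound
$\ell_{e_i}(f-g_\sigma)$ by (\ref{eq:score}), and expand
$\ell_{e_i}(g_\sigma)$ by (\ref{eq:expand}). Parts 2 and 3 of Lemma
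\ref{lem:herm} control the third and fourth cumulant terms. Taking the supremum
over $f$ and summing squares over $i$, we get
\begin{align*}
\sqrt k\,b_k\le C\Big(&\sigma\sqrt{J(Y)}+(\sigma+\omega/\sigma)|\kappa_3^Y|
+(1+\omega/\sigma^2)|\kappa_4^Y|\\
&+\sigma^{-5}\big(|\kappa_5^Y|+|\kappa_6^Y|+\|\tau^Y\|_2\big)\Big).
\end{align*}
Choose $\sigma=\frac12\eps^{1/15}$, so that $[\omega]_4\le C\sigma^2$ by Lemma
\ref{lem:omega}. Use Proposition \ref{prop:fisher} with $\eta=1/15$, Lemma
\ref{lem:cum}, and $|\kappa_3^Y|\le\sqrt k\|\kappa_3^Y\|_\op$. After division
by $\sqrt k$, the four terms have $L^2$ norms at most constant multiples of
$\eps^{31/30}$, $\eps^{16/15}$, $\eps^{3/2}+\eps k^{-1/2}$ and $\eps^{7/6}$.
\end{proof}

The next lemma passes from the average to the worst direction. Its leading
factor $1/2$ is exactly the ratio of the dimensions, which allows us to iterate
without loss.

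\begin{lemma}\label{lem:halve}
For $1\le m\le k\le n/8$,
$$[a_k]_2\le\frac12\Big(1+C\sqrt{m/k}\Big)[a_{2k}]_2
+\sqrt{2k/m}\,[b_{2k}]_2+C\eps^{16/15}.$$
\end{lemma}
\begin{proof}
Write $\Theta=U\Theta'$, where $U$ and $\Theta'$ are independent uniform
matrices with orthonormal rows, of sizes $k\times2k$ and $2k\times n$. In this
proof primes denote quantities for $Y'=\Theta'X$. Let $|v|=1$ and
$\|\nabla f(Y)\|_2\le1$. Put $u=U^Tv$, $F=f\circ U$, $\Pi=U^TU$ and
$A=\ep F(Y')H(Y')$. Then
$$\tilde\ell_v(f)-\tilde\ell'_u(F)=
\tfrac12\langle\kappa_3^{Y'}(u),A-\Pi A\Pi\rangle.$$
By Lemma \ref{lem:herm}.2, $A$ lies within $C(\sigma+\omega'/\sigma)$ of a
matrix $B$ satisfying $\Pi B\Pi=B$. The difference above is therefore at most
$C(\sigma+\omega'/\sigma)\|\kappa_3^{Y'}\|_\op$, uniformly in $v$ and $f$. For
$\sigma=\frac12\eps^{1/15}$, this bound has $L^2$ norm at most
$C\eps^{16/15}$.

Now fix $\Theta'$. The Riesz theorem gives a linear map $u\mapsto w_u$ from
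$\re^{2k}$ into $L^2(Y';\re^{2k})$ such that
$\tilde\ell'_u(G)=\ep\,w_u\cdot\nabla G$ for all Lipschitz $G$. This map does
not depend on $U$. Its operator norm is $a_{2k}$ and its Hilbert--Schmidt norm
is $\sqrt{2k}\,b_{2k}$. Since $\nabla F=U^T\nabla f$, we have
$|\tilde\ell'_u(F)|\le\|Uw_u\|_2$.

Let $S$ be the span of its top $m$ right singular vectors. On $S^\perp$ the map
has norm at most $\sqrt{2k/m}\,b_{2k}$. The projection of $U^Tv$ onto $S$ has
length at most the supremum of $|Ux|$ over unit vectors $x\in S$. Hence
$$\sup_{|v|=1}\|Uw_{U^Tv}\|_2\le\sqrt{2k/m}\,b_{2k}
+\sup_{x\in S,\,|x|=1}|Ux|\ \sup_{x\in S,\,|x|=1}\|Uw_x\|_2.$$
Apply Lemma \ref{lem:conc}.2 to $U$. The last two suprema have $L^4$ norms at
most $2^{-1/2}+C\sqrt{m/k}$ and $(2^{-1/2}+C\sqrt{m/k})a_{2k}$ respectively.
Use Cauchy--Schwarz, and then take the $L^2$ norm over $\Theta'$.
\end{proof}

\begin{proof}{\bf of Theorem \ref{thm:main}}
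Put $y_k=(n/k)[a_k]_2$, and choose $m=\lceil k\zeta_k/2\rceil$ in Lemma
\ref{lem:halve}. Then $1\le m\le k$ and $\zeta_k/2\le m/k\le\zeta_k$. By Lemma
\ref{lem:avg}, for $k\le n/8$,
$$y_k\le\big(1+C\sqrt{\zeta_k}\big)y_{2k}+C\sqrt{\zeta_k}.$$
For $k>n/8$ we have $y_k\le C$, by (\ref{eq:delta}). The sum of $\sqrt{\zeta_j}$
over $j=k,2k,4k,\ldots$ with $j\le n$ is bounded by two geometric series,
uniformly in $k$ and $n$. Iterating, we obtain $y_k\le C$ for every $k$. By
(\ref{eq:delta}) and Lemma \ref{lem:cum},
\begin{equation}\label{eq:final}
\ep_\Theta\,\delta(Y)^2\le C\eps^2.
\end{equation}

Suppose that $\Theta$ satisfies the conclusion of Proposition \ref{prop:gap},
and write $c=1/(8R)$ and $\delta=\delta(Y)$. Any Lipschitz $f$ can be written
as $f(y)=v\cdot y+g(y)$, with $\ep g(Y)Y=0$. Then
$\var f(Y)=|v|^2+\var g(Y)$ and $\ep\,v\cdot\nabla g=-\ell_v(g)$. Therefore
\begin{align*}
\ep|\nabla f|^2&\ge|v|^2-2\delta|v|\,\|\nabla g\|_2+\|\nabla g\|_2^2\\
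&\ge(1-\delta^2/c)|v|^2+(1-c)\|\nabla g\|_2^2\\
&\ge(1-\delta^2/c)\var f(Y).
\end{align*}
So $1/R_Y\ge1-\delta^2/c$, which gives $R_Y-1\le8R^2\delta^2$. The remaining
$\Theta$ have probability at most $C\eps^2$, and for them $R_Y\le R$. The
theorem now follows from (\ref{eq:final}).
\end{proof}

\begin{thebibliography}{99}
\bibitem{bgl} D.~Bakry, I.~Gentil and M.~Ledoux (2014). {\em Analysis and
Geometry of Markov Diffusion Operators}. Springer.
\bibitem{bl} D.~Bakry and M.~Ledoux (1996). L\'evy--Gromov's isoperimetric
inequality for an infinite dimensional diffusion generator. {\em Invent. Math.}
123.
\bibitem{bk} K.~Balasubramanian and S.~Kasiviswanathan (2026). A dimension-free
bound on the Poincar\'e constant of isotropic log-concave measures.
arXiv:2610.07728.
\bibitem{bn} K.~Ball and V.~H.~Nguyen (2012). Entropy jumps for isotropic
log-concave random vectors and spectral gap. {\em Studia Math.} 213.
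\bibitem{bm} F.~Barthe and B.~Maurey (2000). Some remarks on isoperimetry of
Gaussian type. {\em Ann. Inst. H. Poincar\'e Probab. Statist.} 36.
\bibitem{bkl} P.~Bizeul, B.~Klartag and J.~Lehec (2026). Presenting a proof of
the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.
\bibitem{bcg} S.~Bobkov, G.~Chistyakov and F.~G\"otze (2023).
{\em Concentration and Gaussian Approximation for Randomized Sums}. Springer.
\bibitem{bol} S.~Bobkov and M.~Ledoux (1997). Poincar\'e's inequalities and
Talagrand's concentration phenomenon for the exponential distribution.
{\em Probab. Theory Related Fields} 107.
\bibitem{bu} A.~Borovkov and S.~Utev (1984). On an inequality and a related
characterization of the normal distribution. {\em Theory Probab. Appl.} 28.
\bibitem{brl} H.~Brascamp and E.~Lieb (1976). On extensions of the
Brunn--Minkowski and Pr\'ekopa--Leindler theorems. {\em J. Funct. Anal.} 22.
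\bibitem{chl} M.~Capitaine, E.~Hsu and M.~Ledoux (1997). Martingale
representation and a simple proof of logarithmic Sobolev inequalities on path
spaces. {\em Electron. Comm. Probab.} 2.
\bibitem{c} T.~Courtade (2020). Bounds on the Poincar\'e constant for
convolution measures. {\em Ann. Inst. H. Poincar\'e Probab. Statist.} 56.
\bibitem{cfp} T.~Courtade, M.~Fathi and A.~Pananjady (2019). Existence of Stein
kernels under a spectral gap, and discrepancy bounds. {\em Ann. Inst. H.
Poincar\'e Probab. Statist.} 55.
\bibitem{ds} K.~Davidson and S.~Szarek (2001). Local operator theory, random
matrices and Banach spaces. In {\em Handbook of the Geometry of Banach Spaces},
Vol.~I. North-Holland.
\bibitem{ek} R.~Eldan and B.~Klartag (2008). Pointwise estimates for marginals
of convex bodies. {\em J. Funct. Anal.} 254.
\bibitem{fa} M.~Fathi (2021). Higher-order Stein kernels for Gaussian
approximation. {\em Studia Math.} 256.
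\bibitem{fr} M.~Fradelizi (1997). Sections of convex bodies through their
centroid. {\em Arch. Math.} 69.
\bibitem{hs} B.~Helffer and J.~Sj\"ostrand (1994). On the correlation for
Kac-like models in the convex case. {\em J. Statist. Phys.} 74.
\bibitem{hu} X.~Hu (2026). The optimal rate in the averaged random-marginal
central limit theorem for log-concave measures. arXiv:2608.01081.
\bibitem{j} O.~Johnson (2004). Convergence of the Poincar\'e constant.
{\em Theory Probab. Appl.} 48. arXiv:math/0206227.
\bibitem{k1} B.~Klartag (2007). Power-law estimates for the central limit
theorem for convex sets. {\em J. Funct. Anal.} 245.
\bibitem{k2} B.~Klartag (2026). Revisiting the Bobkov--Chistyakov--G\"otze
theorem on approximately Gaussian marginals. arXiv:2610.16740.
\bibitem{kp} B.~Klartag and E.~Putterman (2023). Spectral monotonicity under
Gaussian convolution. arXiv:2107.09496.
\bibitem{me} E.~Meckes (2012). Projections of probability distributions: a
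measure-theoretic Dvoretzky theorem. arXiv:1102.3438.
\bibitem{mi} E.~Milman (2009). On the role of convexity in isoperimetry,
spectral gap and concentration. {\em Invent. Math.} 177.
\bibitem{r} G.~Reeves (2017). Conditional central limit theorems for Gaussian
projections. arXiv:1612.09252.
\bibitem{u} S.~Utev (1992). An application of integrodifferential inequalities
in probability theory. {\em Siberian Adv. Math.} 2.
\end{thebibliography}

\end{document}
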